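# A QUADRATIC OPTIMALITY GAP FOR MATROID-CONSTRAINED RESTLESS BANDITS WITH NOISY ARMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Local priorities can be suboptimal for restless multi-armed bandits (RMABs) under a matroid constraint, while exact continuation values live on an exponentially large state space. We determine how much of this loss can be recovered in polynomial time. Suppose that rewards are bounded, every transition probability is at least $\eta$, and activation changes an arm's next-state law by at most $\delta$ in total variation. For every matroid of rank $r$, we construct a policy that loses $O_\eta(\delta^2r)$ per epoch against the optimal policy, uniformly in the number of arms, the horizon, and the discount factor. For fixed $\eta$ and $\delta$, each decision takes polynomial time. For small fixed $\eta$, this order cannot be improved in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$, even for binary arms and graphic matroids, and the worst-case loss of local scores is $\Theta(\delta r)$. With unknown dynamics and known $\eta$ and $\delta$, we obtain regret $O_\eta(\delta^2rT)$ plus a polynomial term independent of $T$, without indexability or gap assumptions.

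## 1 INTRODUCTION

An RMAB consists of Markov decision processes, called arms, that evolve in parallel and compete for activation. The usual solution scores each arm by its own state and activates the best feasible set (Whittle, 1988). Matroids are a natural class of constraints for this approach, because the greedy algorithm maximizes any sum of scores.

Anonymous (2027) shows by a three-arm example that local scores cannot always represent the optimal policy, and proposes comparing feasible sets through a continuation value. The resulting conditional regret bound is $T\epsilon_{\mathrm{struct}}+O(\log T)$. Its structural error $\epsilon_{\mathrm{struct}}$ is not bounded in terms of the model, and the analyzed rule evaluates continuations on the joint state space. This leaves the underlying question open: how much can an efficient continuation-aware policy gain over local scores?

We answer this question for noisy arms in terms of the intervention strength $\delta$. The table gives the worst-case loss per epoch for a small fixed noise level. The last two lower bounds assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

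| Policies | Constraints | Loss per epoch |
|---|---|---|
| Local scores | Matroids | $\Theta(\delta r)$ |
| Polynomial time | Matroids | $\Theta(\delta^2r)$ |
| Polynomial time | Families with efficient linear optimization | $\Omega(\delta r)$ at horizon two |

A Taylor expansion does not give the quadratic bound. One action perturbs up to $r$ arms, so the joint next-state laws of two actions can be almost disjoint. The continuation value can also have curvature that grows with the number of arms.

The proof combines two facts. First, weak interventions transmit little information about one arm into the future states of the others. This lets the controller plan on a simulated passive trajectory at a cost of $O(\delta^2r)$. Second, the matroid bounds the positive curvature of the resulting planning problem by $O(\delta^2)$, however large its negative curvature is. Repeated greedy selection with contextual scores then solves that problem to the required accuracy.

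The result concerns polynomial-time solvability. The running time grows rapidly as $\delta$ decreases, and we make no claim of practical efficiency.

## 2 RELATED WORK

**Index policies and relaxations.** Exact RMAB planning is PSPACE-hard (Papadimitriou & Tsitsiklis, 1999). For a fixed number of budget constraints, policies derived from relaxations are asymptotically optimal under suitable conditions (Weber & Weiss, 1990; Zhang et al., 2025). For matroids, the analogous relaxation can exceed the optimum by a constant factor even at $\delta=0$, because of the correlation gap (Husić et al., 2022). It therefore cannot certify our bound. We borrow the use of simulated states from Hong et al. (2023).

**Combinatorial RMAB decisions.** Papadigenopoulos & Caramanis (2021) obtain a constant-factor guarantee for matroid blocking bandits. Xu et al. (2025) optimize learned action values by integer programming. Chen et al. (2026) bound the error of score-based decisions through the curvature of the optimal continuation value. Our bound depends only on model parameters. We use the selector and correction neighborhood of Anonymous (2027) with different scores.

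**Perturbation and sampling methods.** Second-order errors for small policy changes appear in Kakade & Langford (2002) and Farias et al. (2022). Those arguments require a small change in the joint process. Our curvature lemma adapts the parallel-class argument of Dughmi et al. (2011). The optimizer uses follow-the-perturbed-leader (Kalai & Vempala, 2005). Its recursive evaluation follows ideas from sparse sampling (Kearns et al., 2002) and multistage gradient methods (Cetin et al., 2025; Zhang & Jaillet, 2025). The main new step is the reduction to passive trajectories with quadratic error.

## 3 PROBLEM SETTING

### 3.1 Restless Arms and Matroid Constraints

There are $N$ arms with finite state space $\mathcal S$. Under action $a\in\{0,1\}$, arm $i$ has kernel $P_i^a$ and reward $R_i(x,a)\in[-1,1]$. The active set belongs to the family $\mathcal I$ of independent sets of a matroid of rank $r\ge1$, given by an independence oracle. We write $\mathrm{rk}$ and $\mathrm{cl}$ for rank and closure, and identify sets with indicator vectors.

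Arms move independently given the joint state and action. The reward $R(\mathbf s,A)$ is the sum of their rewards. For $\gamma\in(0,1]$ and $T\in\mathbb N\cup\{\infty\}$, let

$$V^\pi:=\mathbb E^\pi\sum_{t<T}\gamma^tR(\mathbf s_t,A_t),\qquad H:=\sum_{t<T}\gamma^t,$$

and assume $H<\infty$. The optimum over randomized, history-dependent policies is $V^\star$. The loss of $\pi$ is $V^\star-V^\pi$, and its loss per epoch is this quantity divided by $H$. Algorithmic costs count arithmetic operations, random draws, and oracle calls.

### 3.2 Noise and Intervention Strength

For a signed measure $\nu$ of total mass zero, put $\|\nu\|:=\frac12\sum_x|\nu(x)|$. Let $\Delta_i:=P_i^1-P_i^0$. We assume that, for some $\eta,\delta\in(0,1)$,

$$P_i^a(x,x')\ge\eta,\qquad \|\Delta_i(x,\cdot)\|\le\delta\qquad\text{for all }i,a,x,x'.\tag{1}$$

With $\rho:=1-\eta$, this gives $\|\nu P_i^a\|\le\rho\|\nu\|$. Throughout, $C$ denotes constants that depend only on $\eta$.

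A *coupled pair* $(\mathbf s_t,\mathbf z_t)$ starts from $\mathbf z_0=\mathbf s_0$. Given the past and the action, each arm independently moves by a maximal coupling of $P_i^{a_i}(s_{i,t},\cdot)$ and $P_i^0(z_{i,t},\cdot)$. Thus $\mathbf z$ is a passive trajectory, whatever the actions. A disagreement survives a step with probability at most $\rho$, and each activation creates one with probability at most $\delta$. In Hamming distance,

$$\mathbb E\,\mathrm{dist}(\mathbf s_t,\mathbf z_t)\le\delta r/\eta.\tag{2}$$

### 3.3 Greedy Selection and Slack

The selector $\Gamma$ scans the arms with positive scores in decreasing order and keeps each arm that preserves independence. The neighborhood $\mathcal N(A)$ contains $A$ and all independent sets obtained from it by one addition, deletion, or swap.

Let $w_i(x):=R_i(x,1)-R_i(x,0)$ and $w(\mathbf s):=(w_i(s_i))_i$. Define the best immediate reward and the *slack* of an action by

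$$\Phi(\mathbf s):=\max_{A\in\mathcal I}R(\mathbf s,A),\qquad \sigma(\mathbf s,A):=\Phi(\mathbf s)-R(\mathbf s,A).$$

The myopic action $\Gamma(w(\mathbf s))$ has zero slack. For a vector $y=(y_i)$ of laws on $\mathcal S$, let $\bar\Phi(y):=\mathbb E\Phi(Y)$ with independent $Y_i\sim y_i$. For $\nu$ of mass zero, let $\Phi_i(\mathbf s)[\nu]:=\sum_x\nu(x)\Phi(\mathbf s_{-i},x)$. Changing one arm changes $\Phi$ by at most two, so

$$|\Phi_i(\mathbf s)[\nu]|\le2\|\nu\|,\qquad |\bar\Phi(y)-\bar\Phi(y')|\le2\sum_i\|y_i-y_i'\|.\tag{3}$$

## 4 CONTINUATION-BASED DECISIONS ON A PASSIVE TRAJECTORY

The construction assumes $\delta\le\delta_0$, where $\delta_0\le\eta^2/4$ is a sufficiently small constant depending on $\eta$. For larger $\delta$, we use the myopic policy.

### 4.1 Plans and Surrogate Value

A *plan* $B=(B_t)$ is a sequence of independent sets adapted to a filtration in which $\mathbf z$ is a passive Markov chain. Put $\ell:=\lceil\eta^{-1}\log(1/\delta)\rceil$, so that $\rho^\ell\le\delta$. The first-order effect at time $t$ of activating arm $i$ at time $u<t$ is

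$$\nu_{i,u,t}:=\Delta_i(z_{i,u},\cdot)(P_i^0)^{t-1-u}.$$

Let $y_0(B)$ be the point mass at $\mathbf s_0$. For $t\ge1$, define the forecast

$$y_{i,t}(B):=P_i^0(z_{i,t-1},\cdot)+\sum_{u=\max(0,t-\ell)}^{t-1}\mathbb 1\{i\in B_u\}\,\nu_{i,u,t}.\tag{4}$$

This is a probability law with entries at least $\eta/2$. The surrogate value of the plan is

$$U(B):=\sum_{t<T}\gamma^t\,\mathbb E\big[\bar\Phi(y_t(B))-\sigma(\mathbf z_t,B_t)\big].$$

### 4.2 Contextual Scores

Let $K:=\lceil\delta^{-2}\log(eN/r)\rceil$. We define plans $B^1,\dots,B^K$ inductively. Each round $k$ and passive history $h=(\mathbf z_0,\dots,\mathbf z_u)$ has its own independent random seeds. Plan $k$ selects

$$B^k(h):=\Gamma\Big(k\,w(\mathbf z_u)+\sum_{j<k}\widehat v^{\,j}(h)+\zeta^k(h)\Big),\tag{5}$$

where $\zeta^k(h)$ has independent standard exponential coordinates.

To obtain $\widehat v^{\,k}(h)$, sample a passive continuation of $h$ for $\ell-1$ steps. Along the extended history, draw $Y_t\sim y_t(B^k)$ and set

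$$\widehat v_i^{\,k}(h):=\sum_{u<t\le u+\ell,\ t<T}\gamma^{t-u}\,\Phi_i(Y_t)[\nu_{i,u,t}].\tag{6}$$

This estimates the future benefit of activating arm $i$, given its competition under plan $k$. All quantities are computed when first needed and then stored.

### 4.3 Local Correction and Execution

To *repair* a set from state $\mathbf z$ to state $\mathbf s$, change the disagreeing coordinates one at a time. After each change, move to the set in the current neighborhood with the largest immediate reward. By Lemma A.1, repairing $B$ gives a set $A$ with

$$\sigma(\mathbf s,A)\le\sigma(\mathbf z,B),\qquad |A\triangle B|\le2\,\mathrm{dist}(\mathbf s,\mathbf z).\tag{7}$$

**Algorithm 1** Contextual Selection with Repair

Draw $k$ uniformly from $\{1,\dots,K\}$ and set $\widehat{\mathbf s}_0=\mathbf z_0=\mathbf s_0$. At each epoch $t$:

1. Compute $B_t=B^k(\mathbf z_0,\dots,\mathbf z_t)$ from (5) and (6).
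2. Repair $B_t$ from $\mathbf z_t$ to $\mathbf s_t$, execute the resulting set $A_t$, and observe $\mathbf s_{t+1}$.
3. Advance $\widehat{\mathbf s}$ under $B_t$, maximally coupled arm by arm to the observed transition.
4. Advance $\mathbf z$ passively, maximally coupled arm by arm to the transition of $\widehat{\mathbf s}$.

## 5 REPRESENTATION AND OPTIMALITY

### 5.1 The Loss of Local Scores

A local-score policy selects $\Gamma(d_{1,t}(s_1),\dots,d_{N,t}(s_N))$. The functions $d_{i,t}$ may depend on the model and on time.

**Proposition 5.1.** *Under (1), the myopic policy has loss at most $4\delta rH/\eta$. Conversely, let $\delta\le\eta=1/4$ and let $r$ be even. There is a binary RMAB on a graphic matroid of rank $r$, with uniform initial state, on which every local-score policy has loss at least $\delta r(H-1)/512$.*

*Proof.* By (2), every policy has $|\mathbb E\Phi(\mathbf s_t)-\mathbb E\Phi(\mathbf z_t)|\le2\delta r/\eta$. Slack is nonnegative and vanishes for the myopic policy, which gives the upper bound. The lower bound is proved in Appendix A.1. □

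### 5.2 The Quadratic Guarantee

**Theorem 5.2.** *Assume (1). For every matroid of rank $r$ and every initial state, the policy $\pi$ of Section 4 satisfies*

$$V^\star-V^\pi\le C\delta^2rH,$$

*where $C$ depends only on $\eta$. Each decision costs at most $(2\ell+1)^K\,\mathrm{poly}(N,\ell,K,|\mathcal S|)$. For fixed $\eta$ and $\delta$, this is polynomial in $N$ and independent of $T$ and $\gamma$.*

The proof uses two propositions, established in Appendices A.3 and A.4. Both assume (1) and $\delta\le\delta_0$.

**Proposition 5.3.** *Some plan $B$ satisfies $V^\star\le U(B)+C\delta^2rH$. Conditional on choosing $k$, Algorithm 1 has value at least $U(B^k)-C\delta^2rH$.*

**Proposition 5.4.** *Every plan $B$ satisfies $U(B)\le K^{-1}\sum_kU(B^k)+C\delta^2rH$.*

*Proof of Theorem 5.2.* For $\delta>\delta_0$, use Proposition 5.1 and $\delta\le\delta^2/\delta_0$. Otherwise, combine the two propositions.

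Each estimate (6) evaluates its plan at no more than $2\ell$ histories. The number $n_k$ of recursive calls needed for (5) therefore satisfies $n_k\le1+2\ell\sum_{j<k}n_j$, so $n_k\le(2\ell+1)^{k-1}$. The remaining work per call is polynomial, since the greedy algorithm evaluates $\Phi$. □

**State-only rewards.** Suppose $T=\infty$ and rewards do not depend on the action. The passive value $u_i$ of arm $i$ has oscillation at most $2/\eta$. Telescoping shows that, up to a constant independent of the policy, the objective has passive rewards zero and activation rewards $\gamma\Delta_iu_i$. These have magnitude at most $2\delta/\eta$. Applying Theorem 5.2 after rescaling improves the loss to $C\delta^3rH$.

### 5.3 Computational Limits

**Theorem 5.5.** *There are absolute constants $p,c>0$ with the following property. Fix rational $\delta\in(0,p]$ and $\gamma\in[1/2,1]$, and fix $T\ge2$ with $H<\infty$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time policy has loss at most $c\delta^2rH$ on all binary RMABs on graphic matroids that satisfy (1) with $\eta=p$.*

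Efficient linear optimization alone does not yield the quadratic guarantee.

**Proposition 5.6.** *Fix rational $\delta\le\eta=1/4$, with $\gamma=1$ and $T=2$. There is a class of downward-closed feasible families, admitting polynomial-time linear optimization, on which no randomized polynomial-time policy guarantees loss $c\delta r$ under (1) unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Here $r$ is the largest size of a feasible set and $c>0$ is absolute.*

Both statements are proved in Appendix A.5.

### 5.4 Unknown Dynamics

**Corollary 5.7.** *Let $\gamma=1$. Suppose that the kernels are unknown and satisfy (1), while $\eta$, $\delta$, the rewards, and the matroid are known. There is a learner whose expected regret against the finite-horizon optimum is at most*

$$C\delta^2rT+C(2N/\delta)^{O(1)}.$$

*For fixed $\eta$ and $\delta$, its decisions take polynomial time.*

The proof is in Appendix A.6.

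## 6 CONCLUSION

For noisy arms, continuation information reduces the worst-case loss from order $\delta r$ to order $\delta^2r$ under any matroid constraint. For small fixed noise, no polynomial-time policy achieves a better order in general unless $\mathrm{NP}\subseteq\mathrm{BPP}$. We have not optimized the dependence on $\eta$, and the proof does not cover vanishing transition probabilities. It remains open whether the same loss can be attained in time polynomial in both $N$ and $1/\delta$.

## APPENDIX A: COMPLETE PROOFS

### A.1 Lower Bound for Local Scores

Take $r/2$ disjoint triangles. Both the problem and the selector decompose, so consider three arms of which at most two may be active.

Passive rewards are zero, and activation in state 1 earns one. Activation in state 0 earns $-7\gamma\delta/8$ for arm 1 and $-1$ for arms 2 and 3. Arms 2 and 3 keep their states with probability $3/4$ under either action. Arm 1 moves to state 1 with probability $1/2$, except that activation in state 0 raises this to $1/2+\delta$. Call such an activation an *investment*.

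Here $\Phi(\mathbf s)=\min(2,s_1+s_2+s_3)$. An investment raises the next expected value of $\Phi$ by $\delta q(\mathbf s)$, where $q$ equals $15/16$, $13/16$, or $7/16$ as $s_2+s_3$ equals 0, 1, or 2. Up to a constant independent of the policy, the value is $\sum_t\gamma^t\mathbb EG_t$, where

$$G_t:=-\sigma(\mathbf s_t,A_t)+\gamma\delta q(\mathbf s_t)\mathbb 1\{\text{investment at }t,\ t<T-1\}.$$

Let $t<T-1$. At state 000 we have $G_t\le\gamma\delta/16$, with equality for the action $\{1\}$. At every other state, or without investment, $G_t\le0$. At the last epoch, $G_t\le0$ always.

The pair $(s_2,s_3)$ is uniform, and $\Pr(s_1=0\mid s_2,s_3)\in[1/4,1/2]$. Investing at 000 and otherwise acting myopically therefore gives $\mathbb EG_t\ge\gamma\delta/256$ for $t<T-1$.

A local policy with $d_{1,t}(0)\le0$ does not invest. If $d_{1,t}(0)>0$, then at 010 and 001 it either invests or activates both other arms. Either choice gives $G_t\le-\gamma\delta/16$. These two states have total probability at least $1/8$, while 000 has probability at most $1/8$. Hence $\mathbb EG_t\le0$ for every local policy. Summing over epochs and triangles proves the bound. □

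### A.2 Exchange and Curvature

**Lemma A.1** (Slack transport)**.** *If $\mathbf s$ and $\mathbf s'$ differ in one arm and $A\in\mathcal I$, then some $A'\in\mathcal N(A)$ satisfies $\sigma(\mathbf s',A')\le\sigma(\mathbf s,A)$.*

*Proof.* We recall symmetric exchange. Let $X,Y\in\mathcal I$ and $i\in X\setminus Y$. If $Y+i$ is dependent, its circuit contains some $j\ne i$ outside $\mathrm{cl}(X-i)$. Then $X-i+j$ and $Y+i-j$ are independent. Otherwise, $X-i$ and $Y+i$ are independent.

Let $i$ be the changed arm, and let $O$ be optimal at $\mathbf s'$. If $A$ and $O$ agree on $i$, put $A'=A$ and $O'=O$. Otherwise, exchange $i$ between them. In both cases $A'\in\mathcal N(A)$ agrees with $O$ on $i$, the set $O'$ is independent, and $A'+O'=A+O$ as vectors. Thus

$$\sigma(\mathbf s',A')=R(\mathbf s,O)-R(\mathbf s,A')=R(\mathbf s,O')-R(\mathbf s,A)\le\sigma(\mathbf s,A).\qquad\square$$

The same argument applies to arbitrary scores. When maximizers are unique, changing score $j$ changes the maximizer in at most two arms. The two maximizers coincide unless one of them contains $j$.

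**Lemma A.2** (One-sided curvature)**.** *If all entries of the laws $y_i$ and $y_i'$ are at least $\eta/2$, then*

$$\bar\Phi(y')\le\bar\Phi(y)+\sum_i\mathbb E_{Y\sim y}\Phi_i(Y)[y_i'-y_i]+\frac4{\eta^2}\sum_i\|y_i'-y_i\|^2.$$

*Proof.* The greedy algorithm gives

$$\Phi(\mathbf s)=\sum_iR_i(s_i,0)+\int_0^2\mathrm{rk}\{i:w_i(s_i)>\theta\}\,d\theta.$$

The first sum contributes no curvature. Fix $\theta$ and a point on the segment from $y$ to $y'$. The set $S=\{i:w_i(Y_i)>\theta\}$ has independent inclusion probabilities $p_i$. Their derivatives $h_i$ along the segment satisfy $|h_i|\le\|y_i'-y_i\|$. If $p_i=1$, then $h_i=0$, and we omit that coordinate. Otherwise, $1-p_i\ge\eta/2$.

Let $F(p):=\mathbb E\,\mathrm{rk}(S)$. For $i,j\notin\mathrm{cl}(S)$, write $i\sim j$ if $j\in\mathrm{cl}(S+i)$. This is an equivalence relation. For distinct $i,j\notin S$, the second difference of rank at $S$ is $-1$ when $i\sim j$ and zero otherwise. Consequently,

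$$(1-p_i)(1-p_j)\,\partial_{ij}F=-\Pr(i\sim j).$$

Since $\partial_{ii}F=0$, setting $b_i:=h_i/(1-p_i)$ gives

$$h^\top\nabla^2F\,h=\mathbb E\sum_{\text{classes }J}\Big[\sum_{i\in J}b_i^2-\Big(\sum_{i\in J}b_i\Big)^2\Big]\le\frac4{\eta^2}\sum_ih_i^2.$$

Integrate over $\theta$ and apply Taylor's formula. □

### A.3 Reduction to a Passive Trajectory

The next lemma limits what the other arms' final states can reveal about one arm's path.

**Lemma A.3** (Information leakage)**.** *Let $Q=\bigotimes_iQ_i$ be a law of finite-valued pairs $(X_i,Y_i)$ with $Q_i(y\mid x)\ge\eta$ for all $x,y$. Let $P$ be a law under which the $Y_i$ are independent given $X$, and suppose $\mathrm{KL}(P\|Q)\le\kappa$. For each value of $Y_{-i}$, let $f_i(\cdot,Y_{-i})$ have $Q_i$-mean zero and oscillation at most $c_i$. Then*

$$\Big|\mathbb E_P\sum_if_i(X_i,Y_{-i})\Big|\le\frac{\sqrt{2\kappa}}{\eta}\,\|c\|_2.$$

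*Proof.* Hold $Y_{-i}$ fixed and define $\Lambda g:=\mathbb E_{Q_i}[\mathbb E_{Q_i}[g(X_i)\mid Y_i]\mid X_i]$. This operator preserves means and contracts oscillations by the factor $\rho$. Hence $g_i:=\sum_{n\ge0}\Lambda^nf_i$ converges and has oscillation at most $c_i/\eta$. The same oscillation bound holds for $k_i:=\mathbb E_{Q_i}[g_i\mid Y_i]$. Since $f_i=g_i-\Lambda g_i$,

$$f_i=(g_i-k_i)+\big(k_i-\mathbb E_{Q_i}[k_i\mid X_i]\big).$$

Under $Q$ and given $Y$, the terms of $Z:=\sum_i(g_i-k_i)$ are independent and centered. Hoeffding's lemma gives $\log\mathbb E_Qe^{\lambda Z}\le\lambda^2\|c\|_2^2/(8\eta^2)$. Optimizing the entropy inequality $\lambda\mathbb E_PZ\le\kappa+\log\mathbb E_Qe^{\lambda Z}$ yields

$$|\mathbb E_PZ|\le\sqrt{\kappa/2}\,\|c\|_2/\eta.$$

For the second part, put $\tau_i:=\|P(Y_i\in\cdot\mid X)-Q_i(\cdot\mid X_i)\|$. Conditioning on $(X,Y_{-i})$ bounds the absolute mean of its $i$th term by $c_i\mathbb E_P\tau_i/\eta$. Pinsker's inequality and the chain rule give $\sum_i\mathbb E_P\tau_i^2\le\kappa/2$. Cauchy–Schwarz now gives the same bound as for $Z$. □

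**Lemma A.4** (Forecast accuracy)**.** *In a coupled pair, suppose that the actions $A=(A_u)$ are determined by an independent seed and the history of only one of the two processes. Then, for $\delta\le\delta_0$ and every $t$,*

$$\big|\mathbb E\Phi(\mathbf s_t)-\mathbb E\bar\Phi(y_t(A))\big|\le C\delta^2r.$$

*Proof.* The case $t=0$ is immediate. Call the process that determines the actions the leader $\mathbf x$, and call the other the follower. Let $\mathcal F_u$ be generated by the seed and $\mathbf x_0,\dots,\mathbf x_u$.

We may generate the whole leader first and then sample the follower forward from the conditional couplings. Given the leader, the follower's arms are independent. The conditional law $q_{i,u}$ of its $i$th state at time $u$ is $\mathcal F_u$-measurable.

*Step 1: the conditional discrepancy is small.* Let $D_{i,u}$ be $q_{i,u}$ minus the point mass at $x_{i,u}$, and put

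$$\alpha_{i,u}:=\delta\sum_{v<u}\rho^{u-1-v}\mathbb 1\{i\in A_v\}.$$

The vector $\alpha_u$ is $\mathcal F_{u-1}$-measurable, with $\|\alpha_u\|_\infty\le\delta/\eta$ and $\|\alpha_u\|_2\le\delta\sqrt r/\eta$.

In a maximal coupling of $\mu$ and $\mu'$, the second outcome matches a given first outcome $x$ with probability $\min(1,\mu'(x)/\mu(x))$. Here this is always at least $\eta$. If the current states agree, it is at least $1-(\delta/\eta)\mathbb 1\{i\in A_u\}$. Thus, on every leader path,

$$\|D_{i,u+1}\|\le\rho\|D_{i,u}\|+(\delta/\eta)\mathbb 1\{i\in A_u\},\qquad\text{so}\qquad \|D_{i,u}\|\le\alpha_{i,u}/\eta.\tag{8}$$

*Step 2: the forecast error is a sum of centered increments.* Define

$$\xi_{i,u}:=D_{i,u}-\mathbb E[D_{i,u}\mid\mathcal F_{u-1}],\qquad e_i:=\sum_{u=1}^{t-1}\xi_{i,u}(P_i^0)^{t-u}.$$

Given $\mathcal F_{u-1}$, the increment $\xi_{i,u}$ depends only on $x_{i,u}$ and has norm at most $2\alpha_{i,u}/\eta$. Hence $\max_i\|e_i\|\le C\delta$ and $\sum_i\|e_i\|^2\le C\delta^2r$. The transition rules give

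$$D_{i,u+1}=D_{i,u}P_i^0+\xi_{i,u+1}+\mathbb 1\{i\in A_u\}\begin{cases}q_{i,u}\Delta_i,&\mathbf z\text{ leads},\\-\Delta_i(s_{i,u},\cdot),&\mathbf s\text{ leads}.\end{cases}\tag{9}$$

Unroll (9) to time $t$ and condition on $\mathcal F_{t-1}$. By (8), replacing $q_{i,u}\Delta_i$ with $\Delta_i(x_{i,u},\cdot)$ costs at most $C\delta^2$ per activation, and this error decays geometrically. The terms omitted from (4) have total norm at most $\delta\rho^\ell r/\eta$. We therefore obtain the following, with $\sum_i\|\varepsilon_i\|\le C\delta^2r$.

- If $\mathbf z$ leads, put $\bar y:=y_t(A)$. Given $\mathcal F_{t-1}$, the state $\mathbf s_t$ has product law $\bar y+e+\varepsilon$.
- If $\mathbf s$ leads, let $\bar y$ be the product law of $\mathbf s_t$ given $\mathcal F_{t-1}$. Given $\mathcal F_{t-1}$, the coordinates of $y_t(A)$ are independent with mean $\bar y+e+\varepsilon$.

By multilinearity and (3), it suffices in both cases to bound $|\mathbb E\bar\Phi(\bar y+e)-\mathbb E\bar\Phi(\bar y)|$. In both cases, $\|\bar y_i-P_i^0(x_{i,t-1},\cdot)\|\le\alpha_{i,t}$.

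*Step 3: remove the centered increments.* For $\delta_0$ small enough and $\theta\in[0,1]$, the vector $\bar y+\theta e$ consists of probability laws. Draw $Y$ from their product. Then

$$\frac d{d\theta}\mathbb E\bar\Phi(\bar y+\theta e)=\sum_{u=1}^{t-1}\mathbb E\sum_if_{i,u},\qquad f_{i,u}:=\Phi_i(Y)\big[\xi_{i,u}(P_i^0)^{t-u}\big].$$

Fix $u$ and condition on $\mathcal F_{u-1}$. Put $X_i:=(x_{i,u},\dots,x_{i,t-1})$, and let $P$ be the conditional law of $(X,Y)$. Under $Q_i$, let $(X_i,Y_i)$ be a passive path started from $x_{i,u-1}$.

If $\mu'$ has entries at least $\eta$, then $\mathrm{KL}(\mu\|\mu')\le4\|\mu-\mu'\|^2/\eta$. Each leader step, and the final draw of $Y$, therefore contributes at most $C\delta^2r$ to the divergence. Hence

$$\mathrm{KL}(P\|Q)\le C\delta^2r(t-u+1).$$

The function $f_{i,u}$ depends only on $(X_i,Y_{-i})$ and has oscillation at most $c_i:=C\rho^{t-u}\alpha_{i,u}$. For fixed $Y_{-i}$, its $Q_i$-mean is zero unless the leader's arm $i$ moved actively at time $u-1$. In that case, the mean has magnitude at most $\delta c_i$. Subtracting these means costs at most $C\rho^{t-u}\delta^2r$. Lemma A.3 now gives

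$$\Big|\mathbb E\sum_if_{i,u}\Big|\le C\rho^{t-u}\sqrt{t-u+1}\;\delta^2r.$$

Sum over $u$ and integrate over $\theta$. □

*Proof of Proposition 5.3.* Run an optimal policy in a coupled pair, and repair each action $A_t$ from $\mathbf s_t$ to $\mathbf z_t$. This gives a plan $B$. By (2) and (7), its slack is no larger, and $\mathbb E|A_t\triangle B_t|\le C\delta r$. Equations (3) and (4) then give

$$\mathbb E|\bar\Phi(y_t(A))-\bar\Phi(y_t(B))|\le C\delta^2r.$$

Lemma A.4, with leader $\mathbf s$, proves the first claim.

In Algorithm 1, $(\widehat{\mathbf s},\mathbf z)$ is a coupled pair with actions $B^k$ and leader $\mathbf z$. Put $m_t:=\mathbb E\,\mathrm{dist}(\mathbf s_t,\widehat{\mathbf s}_t)$. By (2) and (7),

$$m_{t+1}\le\rho m_t+\delta\,\mathbb E|A_t\triangle B_t|\le(\rho+2\delta)m_t+2\delta^2r/\eta.$$

Since $\delta\le\eta/4$, we have $m_t\le C\delta^2r$. Therefore

$$\mathbb ER(\mathbf s_t,A_t)\ge\mathbb E[\Phi(\widehat{\mathbf s}_t)-\sigma(\mathbf z_t,B_t)]-C\delta^2r.$$

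Lemma A.4 proves the second claim. □

### A.4 Optimizing the Surrogate

*Proof of Proposition 5.4.* Take the seeds independent of $(\mathbf z,B)$. Any two plans satisfy $\sum_i\|y_{i,t}(B)-y_{i,t}(B^k)\|^2\le C\delta^2r$. Lemma A.2 gives

$$U(B)-U(B^k)\le\sum_{u<T}\gamma^u\,\mathbb E\big[(w(\mathbf z_u)+v_u^k)\cdot(B_u-B_u^k)\big]+C\delta^2rH,\tag{10}$$

where $v_u^k$ is (6) evaluated on the actual trajectory and averaged over the draws $Y_t$.

Fix $u$ and condition on the history $h$. The set $B_u$, the future of $\mathbf z$, and the seeds are now independent. Let $b^\star$ be the mean of $B_u$. The continuation sampled in round $k$ is independent of $B^k$ and has the law of the actual future. The corresponding term of (10) thus equals

$$\mathbb E\big[(w+\widehat v^{\,k})\cdot(b^\star-B^k)\big],$$

where we suppress $h$. Let $b^k$ be the mean of $B^k$ given the earlier rounds. We split $b^\star-B^k$ at $b^k$.

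*Step 1: regret of the mean actions.* For standard exponential noise $\zeta$, define

$$\Psi(x):=\mathbb E\max_{A\in\mathcal I}(x+\zeta)\cdot A,\qquad b(x):=\mathbb E\,\Gamma(x+\zeta).$$

The function $\Psi$ is convex with subgradient $b(x)$, and $\Psi(x)\ge x\cdot b^\star$. Using $\zeta\cdot A\le r\tau+\sum_i(\zeta_i-\tau)_+$ with $\tau=\log(N/r)$ gives $\Psi(0)\le r\log(eN/r)$.

Apart from ties, $\Gamma(d)$ contains $i$ exactly when

$$d_i>\inf\{\theta\ge0:i\notin\mathrm{cl}\{j\ne i:d_j>\theta\}\}.$$

Loops are never selected. For other arms, this threshold is independent of $d_i$ and is 1-Lipschitz in the maximum norm. If $\|v\|_\infty\le g$, the exponential tail therefore gives $e^{-2g}b_i(x)\le b_i(x+v)\le e^{2g}b_i(x)$. Hence $\|b(x+v)-b(x)\|_1\le4gr$.

By (3), we may take $g=2\delta/\eta$ for $v=\widehat v^{\,k}$. Put $x^k:=kw+\sum_{j\le k}\widehat v^{\,j}$, so that $b^k=b(x^{k-1}+w)$. Convexity, applied on each side of $x^{k-1}+w$, yields

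$$\Psi(x^k)-\Psi(x^{k-1})\le w\cdot b^k+\widehat v^{\,k}\cdot b(x^k)\le(w+\widehat v^{\,k})\cdot b^k+4g^2r.$$

Summing gives, for every realization,

$$\frac1K\sum_k(w+\widehat v^{\,k})\cdot(b^\star-b^k)\le\frac{r\log(eN/r)}K+4g^2r\le C\delta^2r.\tag{11}$$

*Step 2: the cost of randomization.* Average $\widehat v^{\,k}$ over its draws $Y_t$, and condition on all remaining seeds except $\zeta=\zeta^k(h)$. Write $f(\zeta)$ for this average and $S(\zeta):=B^k(h)$. The vector $f$ depends on $\zeta$ only through $S$. By (3), (4), and (6), changing one coordinate of $S$ changes each coordinate of $f$ by at most $4\sum_{n\ge0}\delta^2\rho^{2n}\le C\delta^2$.

Let $\zeta'$ be an independent copy of $\zeta$. Form $\zeta^{(j)}$ by replacing coordinate $j$ with its copy, and $\zeta^{[j]}$ by replacing the first $j$ coordinates. Telescoping and exchanging $\zeta_j$ with $\zeta_j'$, as in the proof of the Efron–Stein inequality, gives

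$$\sum_i\mathrm{Cov}(f_i,S_i)=\frac12\sum_j\mathbb E\Big[\big(f(\zeta)-f(\zeta^{(j)})\big)\cdot\big(S(\zeta^{[j-1]})-S(\zeta^{[j]})\big)\Big].$$

By the remark after Lemma A.1, the second factor has $\ell_1$ norm at most two, and the first has maximum norm at most $C\delta^2$. The first factor vanishes unless $j\in S(\zeta)\cup S(\zeta^{(j)})$, an event of probability at most $2b_j^k$. Since $\sum_jb_j^k\le r$,

$$\big|\mathbb E[(w+\widehat v^{\,k})\cdot(b^k-B^k)]\big|\le C\delta^2r.$$

Combine this with (11), and average (10) over $k$. □

### A.5 Hardness

*Proof of Theorem 5.5.* For some absolute $\epsilon_0>0$, it is NP-hard to approximate the independence number $\mathrm{mis}(G)$ of an $n$-vertex cubic graph within $\epsilon_0n$. This follows from APX-hardness (Alimonti & Kann, 2000) and $\mathrm{mis}(G)\ge n/4$. Fix a positive rational $p<\min(1/100,\epsilon_0/17)$, and put $\beta:=\delta/(1-p)$.

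Add a new vertex joined to every vertex of $G$, and call the new edges spokes. The arms are all edges of this graph, whose graphic matroid has rank $n$. Every arm starts in state 0. It moves to state 1 with probability $p$, except that a spoke activated in state 0 does so with probability $p+\delta$. We again call such an activation an investment.

Keep each edge of $G$ independently with probability $p$, and let $J_v$ be the component of $v$. Put $g_v:=\mathbb E(1-p)^{|J_v|}$. The component reaches distance $k$ with probability at most $3\cdot2^{k-1}p^k$. A ball of constant radius therefore suffices to compute $\widehat g_v$ with $|\widehat g_v-g_v|\le p^2\beta$.

Passive rewards are zero, and activation in state 1 earns one. Activation in state 0 earns $-1$ on edges of $G$ and $-c_v$ on spoke $v$, where

$$c_v:=\gamma(\beta\widehat g_v-p\beta^2/2)\in(0,1).$$

Thus $\Phi$ is the rank of the arms in state 1. It equals the rank of the state-1 edges of $G$ plus the number of their components, including isolated vertices, that meet a state-1 spoke. Investing in a vertex set $I$ raises the next expected value of $\Phi$ by $\beta\sum_{v\in I}g_v-L(I)$, where

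$$L(I):=\mathbb E\sum_{\text{components }J}(1-p)^{|J|}\Big[\beta|J\cap I|-1+(1-\beta)^{|J\cap I|}\Big].$$

The bracket lies between zero and $\beta^2\binom{|J\cap I|}2$. Let $e(I)$ count the edges inside $I$. Each forms a component by itself with probability $p(1-p)^4$, so

$$L(I)\ge p(1-p)^6\beta^2e(I)\ge p\beta^2e(I)/2.$$

If $e(I)=0$, two vertices of $I$ can be connected only by a path of length at least two. In that case,

$$L(I)\le\beta^2\,\frac n2\sum_{k\ge2}3\cdot2^{k-1}p^k\le4p^2\beta^2n.$$

Measure the discounted benefit of an investment, net of its cost, in units of $\gamma p\beta^2/2$. For every $I$, it is at most $|I|-e(I)+2pn\le\mathrm{mis}(G)+2pn$. If $e(I)=0$, it is at least $|I|-10pn$.

Every action earns at most $\Phi(\mathbf s)-\sum_{v\in I}c_v$. To attain this, activate a basis of the state-1 arms. Then invest at those vertices of a fixed maximum independent set of $G$ whose four incident arms are all in state 0. This action is feasible. Since $\delta\le p$, each such vertex is available with probability at least $1-5p$. Make no investment at the last epoch.

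Let $V_0$ be the value of the myopic policy, which never invests. The preceding bounds give

$$\mathrm{mis}(G)-15pn\le\frac{V^\star-V_0}{(H-1)p\beta^2/2}\le\mathrm{mis}(G)+2pn.$$

Since $H-1\ge H/3$, a loss of $c\delta^2nH$ with $c=p^2/6$ lowers this ratio by at most $pn$. Polynomially many simulations of the proposed and myopic policies estimate their ratio within a further $pn$, with high probability. When $T=\infty$, we truncate the geometric tail. This approximates $\mathrm{mis}(G)$ within $17pn<\epsilon_0n$. □

*Proof of Proposition 5.6.* Take $m$ triples in $X\times Y\times Z$, with each element occurring between one and three times. For some absolute $\epsilon_1>0$, approximating the maximum matching size $M$ within $\epsilon_1m$ is NP-hard (Kann, 1991).

Create a bundle of $L$ binary arms for each triple, and two further groups $W_1,W_2$ of $4mL$ arms each. The fe asible family is the downward closure of two kinds of sets:

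- $W_1$ together with bundles whose triples form a matching in $X\times Y$;
- $W_2$ together with bundles whose triples have distinct $Z$ coordinates.

Linear optimization reduces to weighted bipartite matching, and $r\le5mL$.

Activation earns the arm's state, and passivity earns zero. Initially, exactly the arms of $W_1$ are in state 1. The probability of moving to state 1 is $1/4$ on $W_1$, $3/4$ on $W_2$, and $1/2+\delta a$ on the bundles.

An optimal first action is of the first kind and, by monotonicity, may be taken to contain whole bundles. At the second epoch, replacing each group and bundle total by its mean changes the expected optimum by $O(m\sqrt L)$. After this replacement, the second kind is optimal. It gains $\delta L$ for each $Z$ coordinate covered by the first action, and the largest number that can be covered is $M$. Hence

$$V^\star=7mL+L|Z|/2+\delta LM\pm O(m\sqrt L).$$

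Take $L$ to be a sufficiently large multiple of $(\epsilon_1\delta)^{-2}$ and $c=\epsilon_1/20$. Simulating a policy with loss at most $c\delta r$ then estimates $M$ within $\epsilon_1m$. □

### A.6 Unknown Dynamics

*Proof of Corollary 5.7.* Put $T_0:=\lceil N/\delta^2\rceil$ and $\varepsilon:=\min\{\eta/2,\ \delta^2/(N^2T_0)\}$. Play the empty set and each feasible singleton for $\lceil C\varepsilon^{-2}\log(2N/\delta)\rceil$ epochs each.

Each state is entered with conditional probability at least $\eta$ at every step, and $|\mathcal S|\le1/\eta$. By Chernoff and Hoeffding bounds, all usable rows are estimated within $\varepsilon$ with probability at least $1-\delta^2/N$. For a loop of the matroid, set the estimated active kernel equal to the passive one. On this event, the estimated model satisfies (1) with parameters $\eta/2$ and $\min(3\delta,1-\eta/2)$. If it does not, act myopically.

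Divide the remaining time into blocks of length at most $T_0$. In each block, apply Theorem 5.2 to the estimated model from the current state. For any policy, the two laws of a block differ by at most $NT_0\varepsilon$ in total variation. Its two values therefore differ by at most $2N^2T_0^2\varepsilon\le2\delta^2T_0$.

The optimal value of a block varies by at most $2N/\eta\le C\delta^2T_0$ with its initial state. Indeed, a policy for one initial state can be run on a maximally coupled simulated state from any other. Under identical actions, each arm disagrees at time $t$ with probability at most $\rho^t$.

Each block thus loses at most $C\delta^2rT_0$ against the optimal trajectory. Estimation failure contributes at most $2\delta^2T$. Exploration and the last block contribute $C(2N/\delta)^{O(1)}$. □
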